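\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,bm,mathrsfs}
\usepackage{enumerate}
\newcommand{\ve}{\varepsilon}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\WW}{\mathscr{W}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}.}
\newcommand{\gap}{\par\vspace{12pt}}

\title{On the Generic Existence of Exact Pure Strategy Equilibria in Games with Atomless and Absolutely Continuous Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian games with finitely many players, compact metric action sets, Polish signal spaces, and integrably bounded payoffs that are continuous in actions. The common prior has atomless marginals and is absolutely continuous with respect to their product. Such games have approximate pure equilibria, but need not have exact ones. We prove that, for a residual set of payoffs, every best reply is unique. Hence an exact pure equilibrium exists, and every equilibrium is pure and strict. This property is also prevalent among payoffs whose H\"older norm in actions is in $L^q$ for a given $q>1$. No independence or saturation is required. It follows that every game in this class has a pure interim $\ve$-equilibrium. If the action sets are Euclidean and the density times the H\"older norm of the payoff is square integrable, then one commonly known Brownian path per player almost surely makes all equilibria pure. Both the regularity $1/2$ of the path and the integrability exponent $2$ are sharp.

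\vspace{12pt}
\noindent
{\bf JEL codes}: C62, C65, C72.

\vspace{12pt}
\noindent
{\bf Keywords}: pure strategy equilibrium, exact purification, correlated signals, genericity, prevalence, Brownian motion.
\end{abstract}

\section{Introduction}
General existence theorems in game theory produce equilibria in mixed strategies, although deliberate randomization is seldom observed. A standard defense is that players with diffuse private information do not need to randomize, because they can let their actions depend on their signals. The theory of purification asks when this defense is correct.

Radner and Rosenthal (1982) and Milgrom and Weber (1985) showed that it is correct for finite action sets under independence conditions on signals and payoffs. Radner and Rosenthal also showed that, without such conditions, a pure equilibrium may fail to exist. With a continuum of actions, it may fail to exist even under independence (Khan et al. (1999)). Later work identified the conditions under which {\it every} game in a given class has a pure equilibrium (Khan and Zhang (2014), He and Sun (2019), He et al. (2021)). These conditions are restrictive. For example, saturation, the condition of Khan and Zhang, fails for every Borel probability on a Polish space.

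A second line of research keeps the usual signal structures and gives up exactness. It was begun by Aumann et al. (1983) and extended to compact action sets by Hosoya and Yu (2021). Theorem 4 of the latter paper gives a pure $\ve$-Nash equilibrium whenever the prior has atomless marginals and is absolutely continuous with respect to their product.

Neither line tells us whether games without an exact pure equilibrium are common or exceptional. This study shows that they are exceptional. {\bf For Polish signal spaces, and under the assumptions of that theorem, one can take \boldmath{$\ve=0$} for all payoffs outside a meager set.} Moreover, outside this set there is no mixed equilibrium left to purify. Our results are as follows.

First, under a strengthened conditional atomlessness assumption, a generic payoff function has a unique best reply to every strategy of the opponents (Theorem 1). This assumption holds for all the priors just described, and also for some singular priors.

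Second, if the prior is absolutely continuous and each player has at least two actions, then pure equilibria exist generically if and only if the marginals are atomless (Theorem 2). Here genericity is meant in the sense of Baire category. It also holds in the measure-theoretic sense of prevalence in spaces of payoffs whose H\"older norm in actions is in $L^q$, $q>1$. These include the bounded payoffs on finite action sets. As a consequence, {\it every} game with an absolutely continuous prior and atomless marginals has a pure profile in which almost every type is within $\ve$ of its optimum (Corollary 1). The theorem of Hosoya and Yu bounds only the average loss over types.

Third, for Euclidean action sets and under a square integrability condition on the density and the H\"older norm of the payoff, the perturbation can be given explicitly. It suffices to add to each player's payoff a term that is linear in the player's own action, with a slope that is a Brownian function of the player's own signal (Theorem 3). No random perturbation with H\"older exponent above $1/2$ has this property, and square integrability cannot be weakened to $L^q$ integrability for any $q<2$ (Theorem 4).

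The perturbations in this paper are drawn once, before the game, and are common knowledge. They give the players no new private information. This is the source of the difficulty. Breaking ties against one fixed strategy of the opponents is easy. However, the opponents choose from an infinite-dimensional set after seeing the perturbation, and they may be able to cancel it exactly. This is what happens in Theorem 4.

Section 2 describes the model, and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 concludes. Section 6 contains the proofs.

\section{The Model}
\subsection{Basic Notation}
The set of players is $N=\{1,...,n\}$, where $n\ge 2$. Player $i$ has a nonempty compact metric {\bf action set} $K_i$ and a Polish {\bf signal space} $X_i$. Put $K_N=\prod_iK_i$ and $\Omega=\prod_iX_i$, and define $K_{-i}$ and $X_{-i}$ as usual. Products of action sets carry the $\ell^2$ product metric. The {\bf common prior} $\mu$ is a Borel probability on $\Omega$ with marginals $\mu_i$.

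The space of {\bf payoff functions} is
\[\UU=L^1(\mu;C(K_N)),\qquad \|u\|_{\UU}=\int\max_{k\in K_N}|u(k,x)|\,d\mu .\]
All other data being fixed, a {\bf game} is an element $(u_1,...,u_n)$ of $\UU^n$.

Let $\mathscr{M}^1_+(K_i)$ be the set of Borel probabilities on $K_i$ with the weak* topology. A {\bf mixed strategy} of player $i$ is a Borel map $f_i:x_i\mapsto f_{i,x_i}$ from $X_i$ to $\mathscr{M}^1_+(K_i)$. Strategies that agree almost everywhere are identified. A strategy is {\bf pure} if its values are Dirac measures, and we then regard it as a map into $K_i$. The expected payoff is
\[U_i(f)=\iint u_i\,d(f_{1,x_1}\otimes\cdots\otimes f_{n,x_n})\,d\mu .\]
A profile $f$ is an {\bf \boldmath{$\ve$}-Nash equilibrium} if no player $i$ can raise $U_i$ by more than $\ve$ by deviating, and an {\bf equilibrium} if this holds for $\ve=0$. An equilibrium is {\bf strict} if each $f_i$ is the only best reply to $f_{-i}$.

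A {\bf joint strategy} of the opponents of $i$ is a Borel map $g:X_{-i}\to\mathscr{M}^1_+(K_{-i})$. Every profile $f_{-i}$ defines one. For $u\in\UU$, the {\bf interim payoff} against $g$ is
\[v_{u,g}(x_i)(k_i)=\iint u(k_i,k_{-i},x_i,x_{-i})\,g_{x_{-i}}(dk_{-i})\,\mu(dx_{-i}|x_i).\]
It belongs to $L^1(\mu_i;C(K_i))$, and in the norm of this space,
\begin{equation}\label{contr}
\|v_{u,g}-v_{u',g}\|\le\|u-u'\|_{\UU}.
\end{equation}
A pure profile $f$ is an {\bf interim \boldmath{$\ve$}-equilibrium} if, for every $i$ and almost every $x_i$, the action $f_i(x_i)$ attains the maximum of $v_{u_i,f_{-i}}(x_i)$ up to $\ve$.

We call $u\in\UU$ {\bf decisive for player \boldmath{$i$}} if, for every joint strategy $g$, the function $v_{u,g}(x_i)$ has exactly one maximizer for $\mu_i$-almost every $x_i$. The null set may depend on $g$. A game is {\bf decisive} if each $u_i$ is decisive for player $i$. By the measurable maximum theorem, a strategy is a best reply if and only if, at almost every signal, it is concentrated on the maximizers of the interim payoff. Thus, in a decisive game, best replies are unique and pure, and every equilibrium is pure and strict.

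\subsection{Absolutely Continuous and Strongly Conditionally Atomless Priors}
We call $\mu$ {\bf absolutely continuous} if it has a density $p$ with respect to $\mu_1\otimes\cdots\otimes\mu_n$. For such priors we use the following results of Balder (1988, Sections 2 and 3), which extend those of Milgrom and Weber (1985).
\begin{enumerate}
\item[(B1)] Every game in $\UU^n$ has an equilibrium in mixed strategies.
\item[(B2)] Give the strategies of player $i$ the weakest topology in which $f_i\mapsto\iint c\,df_{i,x_i}d\mu_i$ is continuous for all $c\in L^1(\mu_i;C(K_i))$. Then the strategy sets are compact and each $U_i$ is jointly continuous.
\end{enumerate}
This topology is metrizable here, because $L^1(\mu_i;C(K_i))$ is separable.

Following Aumann et al. (1983), $\mu$ is {\bf conditionally atomless} for player $i$ if the conditional law of $x_i$ given $x_{-i}$ is almost surely atomless. It is {\bf weakly conditionally atomless} for $i$ if the same holds given $x_j$, for each $j\ne i$.

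We need a third condition. Draw $x_i$ from $\mu_i$, and then draw $y^1,...,y^m\in X_{-i}$ independently from $\mu(\cdot|x_i)$. We call $\mu$ {\bf strongly conditionally atomless} for player $i$ if, for every $m\ge1$, the conditional law of $x_i$ given $(y^1,...,y^m)$ is almost surely atomless.

\head{Lemma 1} If $\mu$ is absolutely continuous, then each of these three conditions for player $i$ is equivalent to the atomlessness of $\mu_i$.

\gap
The strong condition does not imply absolute continuity. Let the players observe infinitely many independent draws from an absolutely continuous prior that has atomless marginals and is not a product measure. The resulting prior is singular with respect to the product of its marginals, by the law of large numbers. It is strongly conditionally atomless, as we see by applying Lemma 1 to the first draw.

\subsection{Spaces of Payoffs and Notions of Genericity}
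For a continuous function $z$ on a compact metric space, $\|z\|$ is its supremum norm. For $\alpha\in(0,1]$, $\|z\|_\alpha$ is the larger of $\|z\|$ and the $\alpha$-H\"older constant of $z$. For $q\in(1,\infty]$, let $\HH^{q,\alpha}$ be the Banach space of those $u\in\UU$ for which $x\mapsto\|u(\cdot,x)\|_\alpha$ is in $L^q(\mu)$, normed by the $L^q$ norm of this function. If the action sets are finite, this is just $L^q(\mu;\mathbb{R}^{K_N})$.

A {\bf private perturbation} for player $i$ is a bounded continuous function $\varphi:K_i\times X_i\to\mathbb{R}$ that is Lipschitz in $k_i$, uniformly in $x_i$. These functions form a Banach space $\PP_i$, whose norm is the sum of $\sup|\varphi|$ and the Lipschitz constant in $k_i$. We also regard them as elements of $\UU$.

A set $\TT\subset\UU$ is {\bf tight} if, for each $\eta>0$, there is a finite set $F\subset C(K_N)$ such that every $u\in\TT$ is within $\eta$ in $\UU$ of a Borel function from $\Omega$ to $F$. A countable union of tight sets is {\bf \boldmath{$\sigma$}-tight}. Every singleton is tight, because simple functions are dense in $\UU$. Every ball of $\HH^{q,\alpha}$ is also tight. Indeed, replacing $u(\cdot,x)$ by $0$ where $\|u(\cdot,x)\|_\alpha>R$ causes an error in $\UU$ that tends to $0$ uniformly on the ball as $R\to\infty$, and $\{z:\|z\|_\alpha\le R\}$ is compact in $C(K_N)$. Hence $\HH^{q,\alpha}$ is $\sigma$-tight.

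A subset of a Banach space is {\bf residual} if it contains a dense $G_\delta$ set. It is {\bf prevalent} (Hunt et al. (1992)) if it contains a Borel set $S$ with the following property: for some compactly supported Borel probability $P$, every point $u$ of the space satisfies $u+\varphi\in S$ for $P$-almost every $\varphi$. Prevalent sets are dense. In finite dimensions they are exactly the sets of full Lebesgue measure.

\section{Results}
\subsection{First Result: the Generic Uniqueness of Best Replies}

\noindent{\bf Theorem 1}. Suppose that $\mu$ is strongly conditionally atomless for player $i$. Then there is a dense $G_\delta$ set $\DD_i\subset\UU$, all of whose elements are decisive for player $i$, with the following property. For every $\sigma$-tight set $\TT\subset\UU$ and every $\ve>0$, there is a Borel probability $P$, supported on a compact subset of the closed $\ve$-ball of $\PP_i$, such that
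\[P(\{\varphi: u+\varphi\in\DD_i\})=1\quad\mbox{for every }u\in\TT.\]

Taking $\TT=\{u\}$, we see that any payoff function becomes decisive after a uniformly small continuous change that involves only the player's own action and signal.

\subsection{Second Result: the Generic Existence of an Exact Pure Equilibrium}
Let $\mathscr{G}$ be the set of decisive games that have an equilibrium. A game in $\mathscr{G}$ has a pure equilibrium, and all of its equilibria are pure and strict. The following is our main theorem.

\head{Theorem 2} Suppose that $\mu$ is absolutely continuous and that each $K_i$ has at least two points. Then the following are equivalent.
\begin{enumerate}[1)]
\item Every marginal $\mu_i$ is atomless.
\item $\mathscr{G}$ is residual in $\UU^n$.
\item The games that have a pure equilibrium are dense in $\UU^n$.
\end{enumerate}
Under these conditions, the following also hold.
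\begin{enumerate}[(a)]
\item The games in $\mathscr{G}$ are residual in $L^q(\mu;C(K_N))^n$ for $1\le q\le\infty$, and in the space $C_b(K_N\times\Omega)^n$ of bounded continuous games.
\item They are residual and prevalent in $(\HH^{q,\alpha})^n$ for $1<q\le\infty$ and $0<\alpha\le1$. If the action sets are finite, they are also prevalent in $C_b(K_N\times\Omega)^n$.
\end{enumerate}

The requirement of two actions is used only to show that 3) implies 1). The first part of the next result holds for all games, generic or not.

\head{Corollary 1} Suppose that $\mu$ is absolutely continuous and has atomless marginals.
\begin{enumerate}[(a)]
\item Every game in $\UU^n$ has a pure interim $\ve$-equilibrium for every $\ve>0$.
\item In a decisive game, every sequence of pure $\ve_s$-Nash equilibria with $\ve_s\to0$ has a subsequence that converges almost everywhere to an exact pure equilibrium.
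\end{enumerate}

By (b), in a generic game the finite-valued approximate equilibria of Hosoya and Yu (2021) approximate an exact pure equilibrium, signal by signal, along a subsequence.

\subsection{Third Result: Purification by a Brownian Path}
The measure $P$ in Theorem 1 depends on the prior. For square integrable games, Wiener measure works for all priors. Recall that, if $\mu_i$ is atomless, then there is a Borel map $\tau:X_i\to[0,1]$ that is uniformly distributed under $\mu_i$. For a real signal, one can take its distribution function.

\head{Theorem 3} Suppose that each $K_j$ is a compact subset of $\mathbb{R}^{d_j}$, that $\mu$ is absolutely continuous with density $p$, and that $\tau:X_i\to[0,1]$ is uniformly distributed under $\mu_i$. Put $\nu=\bigotimes_{j\ne i}\mu_j$. Let $u\in\UU$ satisfy, for some $\alpha\in(0,1]$,
\begin{equation}\label{square}
\int\big(p(x)\|u(\cdot,x)\|_\alpha\big)^2\,\nu(dx_{-i})<\infty\quad\mbox{for $\mu_i$-almost every }x_i.
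\end{equation}
Let $B$ be a standard Brownian motion in $\mathbb{R}^{d_i}$. Then, with probability one,
\[u(k,x)+\ve\langle k_i,B(\tau(x_i))\rangle\]
is decisive for player $i$ for all $\ve>0$.

\gap
If the assumptions hold for all players, then by (B1) the perturbed game almost surely belongs to $\mathscr{G}$. No continuity in signals is assumed. For finite action sets and bounded payoffs, (\ref{square}) holds whenever $p$ is square integrable.

Although Brownian paths are rough, the theorem also yields genericity among differentiable games.

\head{Corollary 2} Let $r\ge1$ be an integer. Suppose that the action sets are finite, that $\Omega=[0,1]^n$, and that $\mu$ has a strictly positive $C^r$ density with respect to Lebesgue measure. Then the games in $\mathscr{G}$ are residual and prevalent in $C^r(\Omega;\mathbb{R}^{K_N})^n$.

\gap
Finally, Theorem 3 is sharp in two respects, even for $2\times2$ games.

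\head{Theorem 4} Let $n=2$, $X_1=X_2=[0,1]$, and $K_1=K_2=\{-1,1\}$. Given a game $(u_1,u_2)$ and a random pair $(\varphi_1,\varphi_2)$ in $C([0,1])^2$, say that {\bf purification fails} if, with probability one, the game with payoffs $u_i+\ve k_i\varphi_i(x_i)$ has no pure equilibrium for all sufficiently small $\ve>0$.
\begin{enumerate}[(a)]
\item Let the signals be independent and uniform, and let $\alpha>1/2$. For every random pair that is almost surely $\alpha$-H\"older, there is a zero-sum game with continuous payoffs for which purification fails.
\item Let $\varphi_1,\varphi_2$ be Brownian motions, and let $1\le q<2$. There is a prior with uniform marginals and a density in $L^q$ for which purification fails in the game $u_1=-u_2=k_1k_2$.
\end{enumerate}

\section{Discussion}
The closest results on exact pure equilibria with correlated signals and interdependent payoffs are those of Barelli and Duggan (2015), He and Sun (2019), and He et al. (2021). Roughly speaking, they require each signal to contain diffuse information beyond the part that matters for the interaction. The last two papers show that their conditions are necessary if all games in a class are to have pure equilibria. Theorem 2 is consistent with this. It shows that, for absolutely continuous priors, atomless marginals are enough once a meager set of payoffs is excluded. Other existence theorems use special structure, such as monotonicity (Athey (2001), Reny (2011)) or a potential (Einy and Haimanko (2022)). We assume no such structure.

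The idea that payoff perturbations remove indifference is due to Harsanyi (1973). In his model, each player privately observes a new independent shock. The opponents cannot condition on it, so ties have probability zero by Fubini's theorem. In our model the information structure is unchanged, and the opponents know the perturbation. Fubini's theorem then gives one exceptional set of perturbations for each strategy of the opponents. Theorem 4 shows that the union of these null sets can have probability one. For the same reason, the classical generic uniqueness of the solution to a single optimization problem does not give Theorem 1.

The distinction between ex ante and interim approximation in Corollary 1 is substantive. For a singular prior, Hellman (2014) gave a game with no interim $\ve$-equilibrium for small $\ve$, although ex ante $\ve$-equilibria exist. Some assumption on the prior is also needed for exact existence, because without one even mixed equilibria may fail to exist (Simon (2003)).

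Several tools in our proofs are borrowed. Independent randomization over the cells of a fine partition, controlled by the largest conditional mass of a cell, is the method of Aumann et al. (1983) and of Steps 4 and 5 in Hosoya and Yu (2021). They apply it to expected payoffs, which are linear in the opponents' joint strategy. The frequency of ties is not linear in that strategy. We handle this by replacing the opponents with finitely many independent copies, which explains the strong form of conditional atomlessness.

The entropy estimate behind Theorem 3 combines Maurey's sampling argument (Pisier (1981)), a chaining bound of the type used by Jain and Marcus (1975), and a decomposition into scales as in multilevel Monte Carlo methods (Giles (2008)). It is known that a Brownian path cannot agree on a large set with a function of H\"older exponent above $1/2$ (see Balka and Peres (2014)). This does not apply to our interim payoffs, which are merely measurable in the signal. We use the size of the set of all interim payoffs instead of the regularity of its members.

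\section{Conclusion}
For compact action sets, Polish signal spaces, and an absolutely continuous prior with atomless marginals, a generic game with payoffs continuous in actions has a pure equilibrium and has no other kind of equilibrium. In this setting, the known counterexamples to the existence of pure equilibria disappear under arbitrarily small private perturbations of payoffs.

We have not determined the weakest condition on a singular prior under which Theorem 1 holds. We have also not determined whether $\mathscr{G}$ is prevalent in the whole space $\UU^n$, where Theorem 2 shows only that it is residual.

\section{Proofs}
When a player $i$ is fixed, we write $X=X_i$, $Y=X_{-i}$, $K=K_i$, $L=K_{-i}$, and $\lambda=\mu_i$. A payoff function is then written $u(k,\ell,x,y)$. We put
\[\VV(u)=\{v_{u,g}: g\mbox{ is a joint strategy}\}\subset L^1(\lambda;C(K)).\]

\subsection{Proof of Lemma 1}
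Let $\nu=\bigotimes_{j\neq i}\mu_j$. Since $\mu(dy|x)=p(x,y)\nu(dy)$, the law of $(x,y^1,...,y^m)$ is absolutely continuous with respect to $\lambda\otimes\nu^{\otimes m}$. Likewise, the law of $(x_i,x_j)$ is absolutely continuous with respect to $\lambda\otimes\mu_j$. Thus all the conditional laws in question are almost surely absolutely continuous with respect to $\lambda$, and they are atomless if $\lambda$ is. Conversely, $\lambda$ is the average of each of these families of conditional laws. An atom of $\lambda$ is therefore an atom of the conditional law with positive probability. $\blacksquare$

\subsection{Two Lemmas on Ties}
Fix $\psi\in C(K)$ with $\|\psi\|\le1$. For $h>0$ and $z\in C(K)$, define
\[D_h(z)=\frac{\max(z+h\psi)+\max(z-h\psi)-2\max z}{h}.\]

\head{Lemma 2} The following hold for all $z,z'\in C(K)$.
\begin{enumerate}[(a)]
\item $0\le D_h(z)\le2$. As $h\downarrow0$, $D_h(z)$ decreases to the difference between the largest and the smallest value of $\psi$ on the set of maximizers of $z$.
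\item $|D_h(z)-D_h(z')|\le4\|z-z'\|/h$.
\item $\int_{\mathbb{R}}D_h(z+t\psi)\,dt\le2h$.
\end{enumerate}

\noindent{\bf Proof}. The function $G(t)=\max(z+t\psi)$ is convex and $1$-Lipschitz. This gives the bounds and the monotonicity in (a). If $k$ maximizes $z$ and $k_h$ maximizes $z+h\psi$, then
\[\psi(k)\le\frac{G(h)-G(0)}{h}\le\psi(k_h).\]
Every limit point of $k_h$ as $h\downarrow0$ maximizes $z$. Hence $G'(0+)$ is the largest value of $\psi$ on the maximizers of $z$. Similarly, $G'(0-)$ is the smallest, and (a) follows.

Part (b) holds because $z\mapsto\max z$ is $1$-Lipschitz. For (c), put $Q(t)=(G(t+h)-G(t))/h\in[-1,1]$. Then $D_h(z+t\psi)=Q(t)-Q(t-h)$. Its integral over $[-R,R]$ equals $\int_{R-h}^RQ-\int_{-R-h}^{-R}Q\le2h$. $\blacksquare$

\gap
For a nonempty set $\VV\subset L^1(\lambda;C(K))$, define
\[\Theta_\psi(\VV)=\inf_{h>0}\ \sup_{v\in\VV}\int D_h(v(x))\,d\lambda .\]
By Lemma 2(a), we have the following criterion.
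\begin{quote}
$(*)$ If $\Theta_\psi(\VV)=0$ for all $\psi$ in a countable family that separates the points of $K$, then for each $v\in\VV$, $v(x)$ has exactly one maximizer for almost every $x$.
\end{quote}

We also recall a standard maximal inequality. If $\E e^{tS_s}\le e^{t^2\sigma^2/2}$ for all $t>0$ and $s=1,...,J$, then
\begin{equation}\label{max}
\E\max_{s\le J}S_s\le\sigma\sqrt{2\log J}.
\end{equation}

\head{Lemma 3} Let $\lambda'$ be a Borel probability on $X$, and let $A_1,...,A_M$ be a Borel partition of $X$. Let $\zeta$ be a jointly measurable real random process on $X$ whose restrictions to $A_1,...,A_M$ are independent. Suppose that, for $\lambda'$-almost every $x$, the variable $\zeta(x)$ has a density bounded by $b(x)$. Then, for any Borel maps $z_1,...,z_J:X\to C(K)$,
\[\E\max_{s\le J}\int D_h(z_s(x)+\zeta(x)\psi)\,d\lambda'\le2h\int b\,d\lambda'+\sqrt{2\log J\cdot\max_r\lambda'(A_r)}.\]

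\noindent{\bf Proof}. Let $I_s$ be the $s$-th integral. By Lemma 2(c) and Fubini's theorem, $\E I_s\le2h\int b\,d\lambda'$. The variable $I_s$ is a sum of $M$ independent terms, the $r$-th of which lies in $[0,2\lambda'(A_r)]$. By Hoeffding's lemma,
\[\E e^{t(I_s-\E I_s)}\le\exp\Big(\frac{t^2}{2}\sum_r\lambda'(A_r)^2\Big)\le\exp\Big(\frac{t^2}{2}\max_r\lambda'(A_r)\Big).\]
Now apply (\ref{max}). $\blacksquare$

\subsection{Proof of Theorem 1}
Let $\Psi$ be the family of functions $k\mapsto\min\{1,d(k,k')\}$, where $k'$ runs through a countable dense subset of $K$. These functions are $1$-Lipschitz and separate points. Define
\[\DD_i=\{u\in\UU:\Theta_\psi(\VV(u))=0\mbox{ for all }\psi\in\Psi\}.\]
The proof has three steps.

\head{Step 1} The set $\DD_i$ is a $G_\delta$ set, and its elements are decisive for player $i$.

\head{Proof of Step 1} By (\ref{contr}) and Lemma 2(b), the map $u\mapsto\sup_g\int D_h(v_{u,g})\,d\lambda$ is Lipschitz on $\UU$ for each $h$. Hence $u\mapsto\Theta_\psi(\VV(u))$ is nonnegative and upper semicontinuous, and its zero set is a $G_\delta$ set. Decisiveness follows from $(*)$. $\blacksquare$

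\head{Step 2} Let $\TT$ be tight, let $\psi\in\Psi$, and let $c,\delta>0$. Then there are continuous functions $\chi_1,...,\chi_M:X\to[0,1]$ with disjoint supports that have the following property. If $a$ is uniformly distributed on $[-c,c]^M$ and $\zeta_a=\sum_ra_r\chi_r$, then
\[\E_a\,\Theta_\psi(\VV(u+\varphi+\zeta_a\psi))\le16\delta\quad\mbox{for all }u\in\TT\mbox{ and }\varphi\in\PP_i.\]

\head{Proof of Step 2} Put $h=c\delta$ and $\eta=h\delta$. We first make several choices that do not depend on $u$ or $\varphi$.

Let $F\subset C(K\times L)$ be the finite set given by tightness for $\eta$. By uniform continuity, there are a finite set $L'\subset L$ and a Borel map $\pi:L\to L'$ such that
\[\|z(\cdot,\ell)-z(\cdot,\pi\ell)\|\le\eta\quad\mbox{for all }z\in F,\ \ell\in L.\]
The set $S=\{z(\cdot,\ell):z\in F,\ \ell\in L'\}$ is a finite subset of $C(K)$. Choose $m$ with $m^{-1/2}\sum_{z\in S}\|z\|\le\eta$. An empirical frequency based on $m$ samples has mean error at most $m^{-1/2}$. Therefore, any independent and identically distributed $S$-valued variables $Z_1,...,Z_m$ satisfy
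\begin{equation}\label{sample}
\E\Big\|\frac1m\sum_sZ_s-\E Z_1\Big\|\le\eta.
\end{equation}

Draw $x$ and $\bm y=(y^1,...,y^m)$ as in subsection 2.2, and let $\lambda_{\bm y}$ be the conditional law of $x$ given $\bm y$. By assumption, it is almost surely atomless. Take a Borel injection of $X$ into $[0,1]$, divide $[0,1]$ into $M$ intervals of equal length, and let $A_1,...,A_M$ be their inverse images. The distribution function of an atomless probability on $[0,1]$ is uniformly continuous, so $\max_r\lambda_{\bm y}(A_r)\to0$ almost surely as $M\to\infty$. By dominated convergence, we can fix $M$ such that
\begin{equation}\label{fine}
\E_{\bm y}\sqrt{2m\log|L'|\cdot\max_r\lambda_{\bm y}(A_r)}\le\delta.
\end{equation}
Choose compact sets $C_r\subset A_r$ with $\lambda(\bigcup_rC_r)\ge1-\delta$, and continuous functions $\chi_r:X\to[0,1]$ with disjoint supports such that $\chi_r=1$ on $C_r$. Put $\zeta_a'=\sum_ra_r1_{A_r}$. Then $\zeta_a=\zeta_a'$ on $\bigcup_rC_r$.

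Now fix $u\in\TT$ and $\varphi\in\PP_i$. Choose a Borel $F$-valued function $u'$ with $\|u-u'\|_{\UU}\le\eta$. For $\bm y\in Y^m$ and $\bm\ell\in(L')^m$, define
\[z_{\bm y,\bm\ell}(x)=\frac1m\sum_{s=1}^mu'(\cdot,\ell^s,x,y^s)+\varphi(\cdot,x).\]
Let $g$ be any joint strategy. After $(x,\bm y)$ has been drawn, draw $\ell^1,...,\ell^m$ independently, with $\ell^s$ distributed as the image of $g_{y^s}$ under $\pi$. Given $x$, the functions $u'(\cdot,\ell^s,x,y^s)$ are independent, identically distributed, and $S$-valued, and their mean is within $\eta$ of $v_{u',g}(x)$. By (\ref{contr}) and (\ref{sample}),
\[\E\|z_{\bm y,\bm\ell}(x)-v_{u,g}(x)-\varphi(\cdot,x)\|\le3\eta.\]
On the other hand, given $\bm y$, the vector $\bm\ell$ is independent of $x$. Hence, by Lemma 2(a) and (b), for every $a$,
\begin{align*}
&\int D_h(v_{u,g}+\varphi+\zeta_a\psi)\,d\lambda\\
&\quad\le2\delta+\frac{12\eta}{h}+\E_{x,\bm y,\bm\ell}\,D_h(z_{\bm y,\bm\ell}(x)+\zeta_a'(x)\psi)\\
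&\quad\le14\delta+\E_{\bm y}\max_{\bm\ell\in(L')^m}\int D_h(z_{\bm y,\bm\ell}+\zeta_a'\psi)\,d\lambda_{\bm y}.
\end{align*}
The last expression does not involve $g$. It therefore bounds the supremum over $g$, and hence bounds $\Theta_\psi(\VV(u+\varphi+\zeta_a\psi))$.

Take the expectation over $a$, exchange it with $\E_{\bm y}$, and apply Lemma 3 with $\lambda'=\lambda_{\bm y}$, $b=1/(2c)$, and $J=|L'|^m$. By (\ref{fine}), the result is at most $14\delta+h/c+\delta=16\delta$. $\blacksquare$

\head{Step 3} The measure $P$ exists, and $\DD_i$ is dense.

\head{Proof of Step 3} Finite unions of tight sets are tight, so we can write $\TT=\bigcup_j\TT_j$ with $\TT_j$ tight and increasing. Let $\psi_1,\psi_2,...$ be a sequence in $\Psi$ in which every element occurs infinitely often. Apply Step 2 to $\TT_j$, $\psi_j$, $c_j=2^{-j-1}\ve$, and $\delta_j=1/j$. Take the resulting random functions $\zeta^j$ to be independent, and define
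\[\xi(k,x)=\sum_{j=1}^\infty\zeta^j(x)\psi_j(k).\]
The $j$-th term has norm at most $2c_j$ in $\PP_i$. Thus $\xi$ is a continuous function on a compact product of cubes, with values in the closed $\ve$-ball of $\PP_i$. Let $P$ be its law.

Fix $u\in\TT$ and $\psi\in\Psi$. There are arbitrarily large $j$ with $u\in\TT_j$ and $\psi_j=\psi$. For such a $j$, condition on all terms of the series except the $j$-th, and use their sum as $\varphi$ in Step 2. This gives
\[\E\,\Theta_\psi(\VV(u+\xi))\le16/j.\]
Hence $\Theta_\psi(\VV(u+\xi))=0$ almost surely. Since $\Psi$ is countable, $u+\xi\in\DD_i$ almost surely. Taking $\TT=\{u\}$ and $\ve$ arbitrarily small shows that $\DD_i$ is dense. $\blacksquare$

\subsection{Proofs of Theorem 2 and Corollary 1}
Assume 1). By Lemma 1, Theorem 1 applies to every player. By (B1), $\DD=\prod_i\DD_i$ is contained in $\mathscr{G}$.

Let $\mathscr{E}$ be one of the spaces $L^q(\mu;C(K_N))$, $C_b(K_N\times\Omega)$, or $\HH^{q,\alpha}$. The natural linear maps $\PP_i\to\mathscr{E}\to\UU$ are bounded. Hence the inverse image of $\DD$ in $\mathscr{E}^n$ is a $G_\delta$ set. It is dense, by Theorem 1 applied to singletons. This proves 2) and all the claims of residuality.

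In the cases listed in (b), the image of $\mathscr{E}$ in $\UU$ is $\sigma$-tight. Let $P_i$ be the measure given by Theorem 1 for this set and player $i$. The image of $P_1\otimes\cdots\otimes P_n$ in $\mathscr{E}^n$ has compact support and witnesses prevalence.

Clearly 2) implies 3). Finally, suppose that 1) fails, say $\theta=\mu_1(\{x^*\})>0$. For $j=1,2$, choose a continuous function $\psi_j:K_j\to[-1,1]$ that takes both values $\pm1$. Define
\[u_1=1_{\{x_1=x^*\}}\big(\psi_1(k_1)\psi_2(k_2)+\psi_1(k_1)^2\big),\qquad u_2=-1_{\{x_1=x^*\}}\psi_1(k_1)\psi_2(k_2),\]
and let the other payoffs be zero. For a pure profile $f$, put $s=\psi_1(f_1(x^*))$ and $t=\E[\psi_2(f_2(x_2))|x_1=x^*]$. Player 1 can gain $\theta(1+|t|-st-s^2)$ by deviating, and player 2 can gain $\theta(|s|+st)$. The sum of these gains is $\theta(1+|t|+|s|-s^2)\ge\theta$. So one of the two players can gain at least $\theta/2$. Consequently, no game $u'$ with $\max_j\|u_j'-u_j\|_{\UU}<\theta/4$ has a pure equilibrium, and 3) fails. This proves Theorem 2. $\blacksquare$

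\gap
For Corollary 1(a), use Theorem 1 to choose $\varphi_i\in\PP_i$ with $\sup|\varphi_i|\le\ve/2$ and $u_i+\varphi_i\in\DD_i$. By (B1), the perturbed game has an equilibrium $f$, which is pure. For almost every $x_i$, the action $f_i(x_i)$ maximizes $v_{u_i,f_{-i}}(x_i)+\varphi_i(\cdot,x_i)$. It therefore maximizes $v_{u_i,f_{-i}}(x_i)$ up to $\ve$.

For (b), let $(f^s)$ be the given sequence. By (B2), a subsequence converges to a profile $f$. By the joint continuity of payoffs, $f$ is an equilibrium, and so it is pure. Using the test function $c(k_i,x_i)=d(k_i,f_i(x_i))$ in (B2), we get $\int d(f_i^s(x_i),f_i(x_i))\,d\mu_i\to0$ along this subsequence. A further subsequence converges almost everywhere. $\blacksquare$

\subsection{Proof of Theorem 3}
Here $K\subset\mathbb{R}^d$ and $L\subset\mathbb{R}^e$ for some $d$ and $e$. For each integer $r\ge0$, choose a Borel map $\pi_r:K\to K$ that takes at most $C2^{rd}$ values and satisfies $|k-\pi_rk|\le2^{-r}$. We use the same symbol for analogous maps on $L$. We will use the elementary inequality
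\begin{equation}\label{interp}
\|z\|_{\gamma/2}^2\le2\|z\|\,\|z\|_\gamma\qquad(0<\gamma\le1).
\end{equation}

For $\VV\subset L^1(\lambda;C(K))$, let $\Ent(\VV,\eta)$ be the logarithm of the least number of closed balls of radius $\eta$, with arbitrary centers, that cover $\VV$. Clearly
\begin{equation}\label{subadd}
\Ent(\VV+\VV',\eta+\eta')\le\Ent(\VV,\eta)+\Ent(\VV',\eta').
\end{equation}
For a kernel $w\in L^1(\lambda\otimes\nu;C(K\times L))$, let $\VV[w]$ be the set of all functions
\[x\mapsto\iint w(\cdot,\ell,x,y)\,g_y(d\ell)\,\nu(dy),\]
where $g$ is a joint strategy. Thus $\VV(u)=\VV[pu]$. Put
\[\sigma_\gamma(w)^2=\iint\sup_{\ell\in L}\|w(\cdot,\ell,x,y)\|_\gamma^2\,d\lambda\,d\nu,\]
and define $\sigma_0(w)$ in the same way with the supremum norm. We also use this notation when $L$ is replaced by a finite set.

Steps 1--3 show that the set of interim payoffs has entropy $o(\eta^{-2})$. Step 4 shows that a Brownian path breaks all ties in such a set.

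\head{Step 1} Let $\gamma\in(0,1]$. There is a constant $C_1$, depending only on $K$ and $\gamma$, such that any independent and identically distributed $C(K)$-valued variables $Z_1,...,Z_m$ with $\E\|Z_1\|_\gamma^2<\infty$ satisfy
\[\E\Big\|\frac1m\sum_sZ_s-\E Z_1\Big\|\le\frac{C_1}{\sqrt m}\big(\E\|Z_1\|_\gamma^2\big)^{1/2}.\]

\head{Proof of Step 1} By symmetrization, the left side is at most $(2/m)\E\|W\|$, where $W=\sum_s\epsilon_sZ_s$ and the $\epsilon_s$ are independent fair signs. Condition on the $Z_s$, and put $S^2=\sum_s\|Z_s\|_\gamma^2$. We have
\[W(k)=W(\pi_0k)+\sum_{r\ge1}\big(W(\pi_rk)-W(\pi_{r-1}k)\big).\]
As $k$ varies, the term with index $r\ge0$ runs through at most $C4^{rd}$ linear combinations of the signs. The coefficient vector of each has Euclidean norm at most $3\cdot2^{-\gamma r}S$. Apply (\ref{max}) to these combinations and their negatives. It follows that the conditional expectation of $\|W\|$ is at most $C'S\sum_r2^{-\gamma r}\sqrt{r+1}$, where $C'$ depends only on $K$. Finally, $\E S\le(m\E\|Z_1\|_\gamma^2)^{1/2}$. $\blacksquare$

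\head{Step 2} Suppose that $L$ is finite and $\sigma=\sigma_\gamma(w)<\infty$. Then
\begin{equation}\label{maurey}
\eta^2\Ent(\VV[w],\eta)\le C_2\sigma^2\log(2|L|)\quad\mbox{for all }\eta>0,
\end{equation}
where $C_2$ depends only on $K$ and $\gamma$. Moreover, $\eta^2\Ent(\VV[w],\eta)\to0$ as $\eta\to0$.

\head{Proof of Step 2} If $\eta\ge\sigma$, then the ball of radius $\eta$ about $0$ covers $\VV[w]$. Let $\eta<\sigma$, and put $m=\lceil(4C_1\sigma/\eta)^2\rceil$. Draw $y^1,...,y^m$ independently from $\nu$. For $\bm\ell\in L^m$, put
\[z_{\bm y,\bm\ell}(x)=\frac1m\sum_sw(\cdot,\ell^s,x,y^s).\]
Let $v\in\VV[w]$ correspond to $g$, and draw each $\ell^s$ independently from $g_{y^s}$. Applying Step 1 for each $x$ and integrating over $x$, we find that the expected $L^1$ distance between $v$ and $z_{\bm y,\bm\ell}$ is at most $C_1\sigma/\sqrt m\le\eta/4$. Hence, with probability at least $1/2$ over $\bm y$, the function $v$ is within $\eta/2$ of the set $\{z_{\bm y,\bm\ell}:\bm\ell\in L^m\}$.

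Suppose that $J$ elements of $\VV[w]$ are pairwise more than $\eta$ apart. For some $\bm y$, at least $J/2$ of them are within $\eta/2$ of this set. No point of the set is within $\eta/2$ of two of them, so $J\le2|L|^m$. The $\eta$-balls about a maximal such family cover $\VV[w]$. Thus $\Ent(\VV[w],\eta)\le m\log(2|L|)$, which gives (\ref{maurey}) with $C_2=16C_1^2+1$.

For the second claim, take a refining sequence of finite partitions of $Y$ that generates the Borel sets. Let $w^t$ be obtained from $w$ by averaging in $y$, with respect to $\nu$, over the cells of the $t$-th partition. By martingale convergence in $L^2$, $\sigma_0(w-w^t)\to0$. By Jensen's inequality, $\sigma_\gamma(w^t)\le\sigma$. Then (\ref{interp}) and the Cauchy--Schwarz inequality give
\[\sigma_{\gamma/2}(w-w^t)^2\le4\sigma\,\sigma_0(w-w^t)\to0.\]
The set $\VV[w^t]$ is bounded and lies in a finite-dimensional subspace, so its entropy is $O(\log(1/\eta))$ for fixed $t$. Also, $\VV[w]\subset\VV[w^t]+\VV[w-w^t]$. By (\ref{subadd}), and by (\ref{maurey}) with exponent $\gamma/2$,
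\[\limsup_{\eta\to0}\eta^2\Ent(\VV[w],\eta)\le C\sigma_{\gamma/2}(w-w^t)^2\log(2|L|),\]
where $C$ does not depend on $t$. Now let $t\to\infty$. $\blacksquare$

\head{Step 3} Let $L\subset\mathbb{R}^e$ be compact, and suppose that $\rho(x,y)=\|w(\cdot,\cdot,x,y)\|_\alpha$ is in $L^2(\lambda\otimes\nu)$. Then $\eta^2\Ent(\VV[w],\eta)\to0$ as $\eta\to0$.

\head{Proof of Step 3} In this step, $C$ denotes constants that do not depend on $r$ or $\eta$. Suppressing $(x,y)$, define
\[w_0(k,\ell)=w(k,\pi_0\ell),\qquad w_r(k,\ell)=w(k,\pi_r\ell)-w(k,\pi_{r-1}\ell)\quad(r\ge1).\]
We regard $w_0$ as a kernel over the finite set $L_0=\pi_0(L)$, and $w_r$ as a kernel over the finite set $L_r=\{(\pi_r\ell,\pi_{r-1}\ell):\ell\in L\}$. Then $\log(2|L_r|)\le C(r+1)$. Moreover,
\[\|w_r(\cdot,\ell)\|\le3\cdot2^{-\alpha r}\rho,\qquad\|w_r(\cdot,\ell)\|_\alpha\le2\rho.\]
By (\ref{interp}), $\sigma_{\alpha/2}(w_r)\le C2^{-\alpha r/2}$. Every element of $\VV[w]$ is a convergent sum $\sum_rv_r$ with $v_r\in\VV[w_r]$.

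Put $\eta_r=(1-2^{-\alpha/4})2^{-\alpha r/4}\eta$, so that $\sum_r\eta_r=\eta$. For all large $r$, the ball of radius $\eta_r$ about $0$ covers $\VV[w_r]$. Therefore (\ref{subadd}) gives
\[\eta^2\Ent(\VV[w],\eta)\le\sum_{r\ge0}\eta^2\Ent(\VV[w_r],\eta_r).\]
By Step 2, the $r$-th term is at most $C(r+1)2^{-\alpha r/2}$, and it tends to $0$ as $\eta\to0$. The claim follows by dominated convergence. $\blacksquare$

\head{Step 4} Choose $\kappa>\max_{k\in K}|k|$. For $j=1,...,d$, let $\psi^j(k)=k^j/\kappa$, where $k^j$ is the $j$-th coordinate of $k$. Put $\xi(x)=\sum_jB^j(\tau(x))\psi^j$. If a nonempty set $\WW\subset L^1(\lambda;C(K))$ satisfies $\eta^2\Ent(\WW,\eta)\to0$, then $\Theta_{\psi^j}(\WW+\xi)=0$ almost surely for each $j$.

\head{Proof of Step 4} By Lemma 2(b), $\Theta_{\psi^j}(\WW+\xi)$ is an upper semicontinuous function of the path, and so it is a random variable. Divide $[0,1]$ into $M$ equal intervals, and let $A_1,...,A_M$ be their inverse images under $\tau$. Each has $\lambda$-measure $1/M$.

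Condition on the coordinates of $B$ other than $B^j$, and on the values $B^j(r/M)$, $r=0,...,M$. On the $M$ intervals, $B^j$ then consists of independent Brownian bridges. At the point $(r+s)/M$, where $0<s<1$, it is normal with variance $s(1-s)/M$. Thus $\zeta=B^j\circ\tau$ satisfies the assumptions of Lemma 3 with
\[\int b\,d\lambda=\int_0^1\sqrt{\frac{M}{2\pi s(1-s)}}\,ds=\sqrt{\frac{\pi M}{2}}.\]
Take the centers of a minimal cover of $\WW$ by $\eta$-balls, and add to each of them the terms of $\xi$ other than the $j$-th. Apply Lemma 3 to the resulting functions, use Lemma 2(b), and remove the conditioning. We obtain, for all $h,\eta>0$,
\[\E\,\Theta_{\psi^j}(\WW+\xi)\le\frac{4\eta}{h}+h\sqrt{2\pi M}+\sqrt{\frac{2\Ent(\WW,\eta)}{M}}.\]
For $\theta>0$, take $h=\theta/\sqrt M$ and $\eta=\theta^2/\sqrt M$. The right side becomes
\[(4+\sqrt{2\pi})\theta+\theta^{-2}\sqrt{2\eta^2\Ent(\WW,\eta)}.\]
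Let $M\to\infty$, and then let $\theta\to0$. $\blacksquare$

\gap
We now finish the proof. For a positive integer $R$, let $X^R$ be the set of signals at which the integral in (\ref{square}) is at most $R$. Define
\[\WW_R=\{tv:0\le t\le R,\ v\in\VV[1_{X^R}\,pu]\}.\]
Step 3 applies to the kernel $1_{X^R}\,pu$. Discretizing $t$ gives
\[\Ent(\WW_R,\eta)\le\Ent\big(\VV[1_{X^R}\,pu],\eta/(2R)\big)+O(\log(1/\eta))=o(\eta^{-2}).\]
By Step 4 and $(*)$, the following holds with probability one: for all $R$ and all $v\in\WW_R$, the function $v(x)+\xi(x)$ has exactly one maximizer for almost every $x$.

Fix such a path, a number $\ve>0$, and a joint strategy $g$. The perturbed interim payoff is $v_{u,g}+\ve\kappa\xi$, which has the same maximizers as $(\ve\kappa)^{-1}v_{u,g}+\xi$. For each $R\ge(\ve\kappa)^{-1}$, the maximizer is therefore unique almost everywhere on $X^R$. By (\ref{square}), these sets cover almost all of $X$. $\blacksquare$

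\subsection{Proof of Corollary 2}
Fix a player $i$ and a $C^r$ payoff function $u$. Let $w$ be the product of $u$ and the conditional Lebesgue density of $y$ given $x$. Then $w$ is $C^r$, and
\begin{equation}\label{smooth}
v_{u,g}(x)(k)=\sum_{\ell\in L}\int w(k,\ell,x,y)\,g_y(\{\ell\})\,dy.
\end{equation}
Let $(B^k)_{k\in K}$ be independent Brownian motions, and let $\varphi(k,\cdot)$ be the $r$-fold integral of $B^k$ from $0$. For $k\ne k'$, put
\[\Delta_g(x)=v_{u,g}(x)(k)+\varphi(k,x)-v_{u,g}(x)(k')-\varphi(k',x).\]

Apply Theorem 3 to the uniform prior and the bounded payoff $\partial_x^rw$, with $\tau$ the identity and $\ve=1$. In doing so, restrict player $i$ to $\{k,k'\}$, and identify these two actions with the unit vectors of $\mathbb{R}^2$. We conclude that, almost surely, for every $g$ the derivative $\Delta_g^{(r)}$ is nonzero almost everywhere. The derivative of a differentiable function vanishes at every non-isolated zero of that function, hence at all but countably many of its zeros. Using this $r$ times, we see that $\Delta_g$ is nonzero almost everywhere. Therefore $u+\varphi$ is almost surely decisive.

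Next, we show that every decisive $C^r$ payoff $u$ belongs to $\DD_i$. Any sequence of joint strategies has a weak* convergent subsequence in $L^\infty(Y;\mathbb{R}^L)$, and its limit is a joint strategy. Along this subsequence, the functions (\ref{smooth}) converge pointwise and boundedly. So $\VV(u)$ is compact. By Lemma 2, the functions $v\mapsto\int D_h(v)\,d\lambda$ are continuous on $\VV(u)$, and they decrease to $0$ as $h\downarrow0$. By Dini's theorem, $\Theta_\psi(\VV(u))=0$ for every $\psi\in\Psi$.

Hence the decisive payoffs form a $G_\delta$ subset of $C^r(\Omega;\mathbb{R}^{K_N})$. This space is separable, so the law of $\varphi$ gives positive mass to some compact set. Condition on that set, and take the product of the resulting measures over the players. This shows that the decisive games are prevalent. They are therefore dense, and hence residual. By (B1), they belong to $\mathscr{G}$. $\blacksquare$

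\subsection{Proof of Theorem 4}
We identify the strategies of players 1 and 2 with their mean actions $f,g:[0,1]\to[-1,1]$. A strategy is pure if and only if its absolute value is $1$ almost everywhere. We write $\langle f,g\rangle=\int_0^1fg\,dx$.

\head{Step 1} Let $w\in L^1([0,1]^2)$ be symmetric, and put $(Tg)(x)=\int w(x,y)g(y)\,dy$. Suppose that $T$ is injective on $L^\infty$, and that $\varphi_i=Tb_i$ with $b_i\in L^\infty$. If $\theta=\ve\max_i\|b_i\|_{L^\infty}<1$, then the game with expected payoffs
\[U_1=\langle f,Tg\rangle+\ve\langle f,\varphi_1\rangle,\qquad U_2=-\langle g,Tf\rangle+\ve\langle g,\varphi_2\rangle\]
has no pure equilibrium.

\head{Proof of Step 1} Let $(f,g)$ be an equilibrium, and put $F=f-\ve b_2$ and $G=g+\ve b_1$. The best reply conditions say that $f\cdot TG=|TG|$ and $g\cdot TF=-|TF|$ almost everywhere. Hence
\[(1-\theta)\int|TG|\le\langle F,TG\rangle=\langle G,TF\rangle\le-(1-\theta)\int|TF|.\]
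So $TF=TG=0$, and thus $F=G=0$. Therefore $|f|,|g|\le\theta<1$. $\blacksquare$

\gap
Let $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. These functions form an orthonormal basis of $L^2([0,1])$. For $\beta\in(0,1)$, put $a_j=1/(1+j^\beta)$. We extend functions on $[0,1]$ to even $2$-periodic functions on $\mathbb{R}$. This preserves H\"older continuity.

\head{Step 2} Part (a) holds.

\head{Proof of Step 2} We may assume that $\alpha<1$. Choose $\beta\in(1/2,\alpha)$, and let $(s_j)$ be fair signs, independent of each other and of $(\varphi_1,\varphi_2)$. We use a theorem of Paley and Zygmund (Zygmund (1959), Chapter V, Section 8): if $\sum_jc_j^2j^\delta<\infty$ for some $\delta>0$, then $\sum_js_jc_j\cos(\pi jt)$ converges uniformly with probability one.

For $j\ge1$, we have $e_j(x)e_j(y)=\cos(\pi j(x-y))+\cos(\pi j(x+y))$. Since $2\beta>1$, the series
\[w(x,y)=\sum_{j\ge0}s_ja_je_j(x)e_j(y)\]
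almost surely converges uniformly. The corresponding operator satisfies $Te_j=s_ja_je_j$, so it is injective.

Let $\varphi$ be $\alpha$-H\"older. Parseval's identity for $\varphi(\cdot+1/(2J))-\varphi$ gives
\[\sum_{J\le j<2J}\langle\varphi,e_j\rangle^2=O(J^{-2\alpha}).\]
Hence $\sum_ja_j^{-2}\langle\varphi,e_j\rangle^2j^\delta<\infty$ for $0<\delta<2(\alpha-\beta)$. It follows that, with probability one, both series
\[b_i=\sum_{j\ge0}s_ja_j^{-1}\langle\varphi_i,e_j\rangle e_j\qquad(i=1,2)\]
converge uniformly, in which case $Tb_i=\varphi_i$.

By Fubini's theorem, we can fix the signs so that the series for $w$ converges uniformly and the series for $b_1$ and $b_2$ converge uniformly for almost every $(\varphi_1,\varphi_2)$. Step 1 then applies to the game $u_1=-u_2=k_1k_2w(x_1,x_2)$. $\blacksquare$

\head{Step 3} Part (b) holds.

\head{Proof of Step 3} Choose $\beta\in(0,1/2)$ with $q(1-\beta)<1$. The sequence $(a_j)_{j\ge0}$ is convex and decreases to $0$, and $a_0=1$. Therefore
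\[\Gamma(t)=\frac12+\sum_{j\ge1}a_j\cos(\pi jt)\]
converges for $t\notin2\mathbb{Z}$ to a nonnegative integrable function, and it is the Fourier series of this function (Zygmund (1959), Chapter V, Section 1). Splitting the sum at $j=\lfloor1/|t|\rfloor$ and summing the tail by parts gives $\Gamma(t)\le C|t|^{\beta-1}$ for $0<|t|\le1$. Thus
\[w(x,y)=\Gamma(x-y)+\Gamma(x+y)\]
is symmetric, nonnegative, and in $L^q([0,1]^2)$. The corresponding operator satisfies $Te_j=a_je_j$. In particular, $T$ is injective and $T1=1$, so $w$ is a probability density with uniform marginals. We take it as the prior.

Almost surely, each Brownian path $\varphi_i$ is H\"older with some exponent larger than $\beta$. Put $c=\int_{\mathbb{R}}(1-\cos\pi t)|t|^{-1-\beta}dt$, and define
\[b_i(x)=\varphi_i(x)+\frac1c\int_{\mathbb{R}}\frac{\varphi_i(x)-\varphi_i(x+t)}{|t|^{1+\beta}}\,dt.\]
The integral converges absolutely, uniformly in $x$, so $b_i$ is bounded, even, and $2$-periodic. By Fubini's theorem, $\langle b_i,e_j\rangle=(1+j^\beta)\langle\varphi_i,e_j\rangle$ for all $j$. Hence $Tb_i=\varphi_i$, and Step 1 applies to the game $u_1=-u_2=k_1k_2$. $\blacksquare$

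\section*{References}
\begin{description}
\item{[1]} Athey, S. Single Crossing Properties and the Existence of Pure Strategy Equilibria in Games of Incomplete Information. Econometrica 69, 861-889 (2001).

\item{[2]} Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., Weiss, B. Approximate Purification of Mixed Strategies. Math. Oper. Res. 8, 327-341 (1983).

\item{[3]} Balder, E. J. Generalized Equilibrium Results for Games with Incomplete Information. Math. Oper. Res. 13, 265-276 (1988).

\item{[4]} Balka, R., Peres, Y. Restrictions of Brownian Motion. arXiv:1406.2789 (2014).

\item{[5]} Barelli, P., Duggan, J. Purification of Bayes Nash Equilibrium with Correlated Types and Interdependent Payoffs. Games Econ. Behav. 94, 1-14 (2015).

\item{[6]} Einy, E., Haimanko, O. Pure-Strategy Equilibrium in Bayesian Potential Games with Absolutely Continuous Information. Discussion paper, Ben-Gurion University of the Negev (2022).

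\item{[7]} Giles, M. B. Multilevel Monte Carlo Path Simulation. Oper. Res. 56, 607-617 (2008).

\item{[8]} Harsanyi, J. C. Games with Randomly Disturbed Payoffs: A New Rationale for Mixed-Strategy Equilibrium Points. Int. J. Game Theory 2, 1-23 (1973).

\item{[9]} He, W., Sun, X., Sun, Y., Zeng, Y. Characterization of Equilibrium Existence and Purification in General Bayesian Games. arXiv preprint (2021).

\item{[10]} He, W., Sun, Y. Pure-Strategy Equilibria in Bayesian Games. J. Econ. Theory 180, 11-49 (2019).

\item{[11]} Hellman, Z. A Game with No Bayesian Approximate Equilibria. J. Econ. Theory 153, 376-387 (2014).

\item{[12]} Hosoya, Y., Yu, C. On the Approximate Purification of Mixed Strategies in Games with Infinite Action Sets. arXiv preprint (2021).

\item{[13]} Hunt, B. R., Sauer, T., Yorke, J. A. Prevalence: A Translation-Invariant ``Almost Every'' on Infinite-Dimensional Spaces. Bull. Amer. Math. Soc. 27, 217-238 (1992).

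\item{[14]} Jain, N. C., Marcus, M. B. Central Limit Theorems for $C(S)$-Valued Random Variables. J. Funct. Anal. 19, 216-231 (1975).

\item{[15]} Khan, M. A., Rath, K. P., Sun, Y. On a Private Information Game without Pure Strategy Equilibria. J. Math. Econ. 31, 341-359 (1999).

\item{[16]} Khan, M. A., Zhang, Y. On the Existence of Pure-Strategy Equilibria in Games with Private Information: A Complete Characterization. J. Math. Econ. 50, 197-202 (2014).

\item{[17]} Milgrom, P. R., Weber, R. J. Distributional Strategies for Games with Incomplete Information. Math. Oper. Res. 10, 619-632 (1985).

\item{[18]} Pisier, G. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle 1980-1981, Exp. V, \'Ecole Polytechnique (1981).

\item{[19]} Radner, R., Rosenthal, R. W. Private Information and Pure-Strategy Equilibria. Math. Oper. Res. 7, 401-409 (1982).

\item{[20]} Reny, P. J. On the Existence of Monotone Pure-Strategy Equilibria in Bayesian Games. Econometrica 79, 499-553 (2011).

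\item{[21]} Simon, R. S. Games of Incomplete Information, Ergodic Theory, and the Measurability of Equilibria. Israel J. Math. 138, 73-92 (2003).

\item{[22]} Zygmund, A. Trigonometric Series, Vol. I, 2nd ed. Cambridge University Press (1959).
\end{description}

\end{document}
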